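# Existence of an Optimal Independent Linkage with a Fixed Reward in a Countable Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the weighted independent linkage problem on countable directed graphs, where the matroids on the entrances and on the exits are direct sums of a finitary and a cofinitary matroid. Each path earns a fixed reward $\lambda>0$ less its weight, and an independent linkage is $\lambda$-optimal if no change of finitely many paths increases its earnings. Let $W$ be a set of nonnegative reals containing $0$. We prove that every such network with weights in $W$ has a $\lambda$-optimal independent linkage if and only if only finitely many points can be reached from $0$ by steps $\pm w$ $(w\in W)$ without leaving $[0,\lambda]$. For finite $W$ this means that $\lambda$ lies below an explicit threshold. The threshold is infinite for commensurable weights, and equals $\alpha+\beta$ for $W=\{0,\alpha,\beta\}$ with $\alpha/\beta$ irrational.

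## 1. Introduction

S. Fujishige [11] solved the weighted independent linkage problem for finite graphs, extending the work of M. Iri and N. Tomizawa [12] on independent assignments. His algorithm adds one path at a time. On an infinite graph the resulting linkages need not converge to an optimal one, and the existence of an optimum is itself in question.

Without weights much is known. R. Aharoni [1] proved the structural form of Menger's theorem for countable graphs, and Aharoni and E. Berger [2] proved it for all graphs. In the countable case A. Joó allowed finitary matroids on the entering arcs [13], and proved the intersection theorem for finitary matroids [14] and for direct sums of finitary and cofinitary matroids [15]. The closest weighted result is due to Aharoni, Berger, A. Georgakopoulos and P. Sprüssel [3]: a graph whose weights take finitely many rational values has a matching that no finite change improves. They also showed by an example that rationality cannot simply be omitted.

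In the present paper we ask which sets of weights guarantee an optimal independent linkage, when every path earns a fixed reward $\lambda$ and optimality refers to finite changes. We treat countable networks whose matroids are direct sums of a finitary and a cofinitary matroid, and also networks of any cardinality with free matroids. For these networks, and for sets of nonnegative weights containing $0$, Theorem 4 gives a necessary and sufficient condition, and Theorem 5 turns it into a threshold for $\lambda$ when the set is finite. The condition is weaker than rationality. With weights $0,\alpha,\beta$ and $\alpha/\beta$ irrational, an optimum is guaranteed exactly when $\lambda<\alpha+\beta$, which is the bound in the periodicity theorem of N. J. Fine and H. S. Wilf [8].

The problem includes weighted intersection of the countable matroids treated without weights in [15]. It also includes weighted matching in bipartite graphs, where our condition replaces the rationality assumption of [3] by an exact one (Remark 2). Nonbipartite matchings are not covered.

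## 2. Definitions and Problem Formulation

Matroids may be infinite, in the sense of [5]. A matroid is *finitary* if its circuits are finite, *cofinitary* if its dual is finitary, and *free* if all sets are independent. We write $\mathrm{cl}$ for closure and $C(x,I)$ for the circuit in $I+x$, where $I$ is independent and $x\in\mathrm{cl}(I)-I$. In a contraction $M/X$ the elements of $X$ are kept as loops. We use the basic properties of minors and duals, in particular the following two. Let $B$ be a base of $X$.

- A set $J$ is independent in $M/X$ if and only if $J\cap B=\emptyset$ and $J\cup B$ is independent. In that case $(M/J)|X=M|X$.
- If $J\subseteq X$ is independent and $B-J$ is finite, then $|J-B|\le|B-J|$.

A *network* $N$ consists of a directed graph $G(V,A)$, in which parallel arcs are allowed, a set $E_1$ of *entrances*, a set $E_2$ of *exits*, and matroids $M_i$ on $E_i$ $(i=1,2)$. Every entrance and exit is located at a vertex. For $X\subseteq E_i$ and $S\subseteq V$, we denote by $X(S)$ the part of $X$ located in $S$. In [11], $E_1$ and $E_2$ are disjoint sets of vertices. Networks that differ only in matroid loops will be identified.

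Entrances, arcs and exits are called *elements*. A *route* is a finite sequence consisting of an entrance, a directed walk from its location with no repeated arc, and an exit located at the end of the walk. The walk may be empty. A *linkage* $L$ is a set of routes no two of which share an element. Its sets of entrances and exits are $\partial_1L$ and $\partial_2L$, and $L$ is *independent* if $\partial_iL$ is independent in $M_i$ for $i=1,2$.

A network is *admissible* if either

(i) it is countable and each $M_i$ is the direct sum of a finitary and a cofinitary matroid, or

(ii) both matroids are free.

Let $w:A\to[0,\infty)$ be a weight function and $\lambda\ge0$ a *reward*. The *profit* of a route is $\lambda$ minus the total weight of its arcs. An independent linkage $L$ is *$\lambda$-optimal* if, for every independent linkage $L'$ with $L\triangle L'$ finite, the total profit of $L'-L$ is at most that of $L-L'$. For a finite network and large $\lambda$ this is optimality as in [11]. Remark 4 explains why $\lambda$ is kept finite.

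For $p:V\to\mathbb R$ and an arc $a$ from $u$ to $v$, put $\Delta p(a)=p(v)-p(u)$. A *$\lambda$-potential* for an independent linkage $L$ is a function $p:V\to[0,\lambda]$ with finitely many values such that

(2.1) $\Delta p(a)\ge w(a)$ if $a$ is on $L$, and $\Delta p(a)\le w(a)$ otherwise;

(2.2) $(\partial_1L)(\{p\ge\theta\})$ spans $E_1(\{p\ge\theta\})$ for every $\theta>0$;

(2.3) $(\partial_2L)(\{p\le\theta\})$ spans $E_2(\{p\le\theta\})$ for every $\theta<\lambda$.

The unweighted counterpart is the following. A set $S\subseteq V$ is *orthogonal* to $L$ if

(2.4) every arc leaving $S$ is on $L$, no arc entering $S$ is on $L$, $(\partial_1L)(V-S)$ spans $E_1(V-S)$, and $(\partial_2L)(S)$ spans $E_2(S)$.

Finally, for $W\subseteq[0,\infty)$ let $\Gamma(W,\lambda)$ be the smallest set $\Gamma\subseteq[0,\lambda]$ such that

(2.5) $0,\lambda\in\Gamma$, and $x\pm d\in\Gamma$ whenever $x\in\Gamma$, $d\in W$ and $x\pm d\in[0,\lambda]$.

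This set is invariant under $x\mapsto\lambda-x$. Our problem is to decide for which $W$ and $\lambda$ every admissible network with weights in $W$ has a $\lambda$-optimal independent linkage.

## 3. Auxiliary Graph Associated with a Partial Linkage

From here through Lemma 7, all matroids are finitary and weights play no role.

A *stub* is defined like a route, but has no exit. It *ends* at the last vertex of its walk. A *partial linkage* $P$ is a set of routes and stubs, no two sharing an element, whose entrance set $I$ and exit set $O$ are independent. Primes and subscripts on $P$ carry over to $I$ and $O$. For $R\subseteq V$, the *trace* $P[R]$ consists of the members of $P$ that start in $R$, each cut off after its first arc leaving $R$, if it has one.

Following [11], we define the *auxiliary graph* $\overline G_P$ on $V$. Its arcs are:

(3.1) the arcs not on $P$, and the reversals of the arcs on $P$;

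(3.2) an *entrance exchange* from the location of $y$ to that of $x$, for $x\in\mathrm{cl}_1(I)-I$ and $y\in C_1(x,I)-x$;

(3.3) an *exit exchange* from the location of $x$ to that of $y$, for $x\in\mathrm{cl}_2(O)-O$ and $y\in C_2(x,O)-x$.

To *switch along* a path of $\overline G_P$ is to add its unreversed arcs of $G$, remove the arcs that it reverses, and replace $y$ by $x$ for each of its exchanges.

A set $R$ is *closed* if no arc of $\overline G_P$ leaves it. In that case:

(3.4) every arc of $G$ leaving $R$ is on $P$, and no arc entering $R$ is on $P$;

(3.5) an entrance outside $R$ that is spanned by $I$ is spanned by $I(V-R)$, and an exit in $R$ that is spanned by $O$ is spanned by $O(R)$.

**Lemma 1.** Let $e\in E_1-\mathrm{cl}_1(I)$, and let $Q$ be a path with the fewest arcs in $\overline G_P$ from the location of $e$ to a vertex $v$. There is a partial linkage $P'$ with the following properties.

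(a) Its elements arise from those of $P$ by adding $e$, switching along $Q$, and discarding the arcs of finitely many cycles.

(b) $\mathrm{cl}_1(I')=\mathrm{cl}_1(I+e)$ and $\mathrm{cl}_2(O')=\mathrm{cl}_2(O)$. The stubs of $P'$ have the same ends as those of $P$, with multiplicity, apart from one additional stub ending at $v$.

(c) If $R$ is closed in $\overline G_P$ and disjoint from $Q$, then $P'[R]=P[R]$, and every arc of $\overline G_P$ with tail in $R$ is an arc of $\overline G_{P'}$.

*Proof:* Let $(y_1,x_1),\dots,(y_k,x_k)$ be the entrance exchanges in their order on $Q$. As $Q$ has no shortcut, $y_i\notin C_1(x_j,I)$ for $i<j$. Hence they can be carried out in this order, each preserving independence, closure, and the circuits of the later ones. The exit exchanges are treated in the same way in reverse order. This gives the assertions on independence and closure.

Let $P_0$ be the finite set of members of $P$ that lose an element in the switch. Regard entrances as arcs from a new vertex $s$ and exits as arcs to a new vertex $t$. Give each stub of $P_0$ a dummy exit, and put one more dummy exit at $v$. After adding $e$ and switching, the elements of $P_0$ and the dummy exits form a finite arc set with equal indegree and outdegree at every vertex of $V$.

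If a member of $P_0$ starts off $Q$, its initial piece up to its first vertex on $Q$ is unaffected. Treat that piece as a single arc from $s$. Now decompose the arc set into arc-disjoint $s$–$t$ walks and cycles, and discard the cycles and the dummy exits. Together with $P-P_0$ this gives $P'$ satisfying (a) and (b).

Let $R$ be as in (c). The retained initial pieces show that $P'[R]=P[R]$. No arc on $P$ or $P'$ enters $R$, so both use the same arcs inside $R$, and the arcs (3.1) with tail in $R$ survive. The circuit of an exit exchange with tail in $R$ lies in $R$ and is unaffected.

Finally, let $(y,x)$ be an entrance exchange with $y$ in $R$. By (3.5), the circuits $C_1(x_j,I)$ avoid $R$. Hence $\mathrm{cl}_1(I'-y)=\mathrm{cl}_1(I+e-y)$, which does not contain $x$. Thus $y\in C_1(x,I')$. Q.E.D.

## 4. Fundamental Theorems

This section prepares the unweighted step of our construction, Theorem 2. We need matroids at both ends of a network, a case not stated in [13–15], so we give full proofs. The method of waves comes from [1, 4]. Lemma 5 adapts the proof of the countable Menger theorem in [7], and Lemmas 2 and 6 adapt arguments of Joó [14].

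For $S\subseteq V$, let $N_S$ be the following network on the subgraph induced by $S$. Its entrance matroid is $(M_1/E_1(V-S))|E_1(S)$. Its exit matroid is $M_2|E_2(S)$ together with one coloop for each arc leaving $S$, located at the tail of that arc.

A *front* is a pair $(S,P)$, where $P$ is a partial linkage such that

(4.1) all arcs on $P$ have their tails in $S$, all arcs leaving $S$ are on $P$, all stubs end outside $S$, and $O$ is a base of $E_2(S)$.

A front is a *wave* if $I$ is independent in $M_1/E_1(V-S)$. Thus a wave on $S$ is the same thing as an independent linkage of $N_S$ whose exits form a base. A wave is a *hindrance* if its entrances are not spanning in $N_S$; this forces $S\ne\emptyset$. A network is *loose* if it has no wave with $S\neq\emptyset$.

Let $P$ be a partial linkage, $V'$ a vertex set containing the ends of its stubs, and $A'$ a set of arcs inside $V'$ that are not on $P$. These data define a *remainder* $N'$ after $P$, on the graph $(V',A')$. Its exit matroid is $(M_2/O)|E_2(V')$. Its entrance matroid is $(M_1/I)|E_1(V')$ together with one coloop for each stub, located at the end of that stub. The remainder is *full* if $I\cup E_1(V')$ spans $M_1$. The remainder of a front is taken on the subgraph induced by $V-S$. A wave has a full remainder exactly when it is not a hindrance.

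A partial linkage $P'$ of $N'$ extends $P$ to a partial linkage $P*P'$ of $N$: members beginning with the coloop of a stub are appended to that stub, and the others are added. A full remainder after $P'$ retains all unused coloop entrances. Hence, if $N'$ is full, a full remainder of $N'$ after $P'$ is a full remainder of $N$ after $P*P'$.

**Lemma 2.** If $N$ is loose, then no $N_S$ has an independent linkage whose entrances are not spanning and whose exits fall short of a base by at most one element.

*Proof:* Suppose that $P$ is such a linkage. Then $S\ne\emptyset$, so the exits fall short by exactly one. In the auxiliary graph of $P$ in $N_S$, let $R\neq\emptyset$ be the set of vertices reachable from the unspanned entrances.

If $R$ contains an unspanned exit, Lemma 1 produces a stub ending there. Appending that exit gives a wave on $S$.

Otherwise all exits of $N_S$ in $R$ are spanned. By (3.4), every arc of $G$ leaving $R$ is then on $P[R]$. By (3.5), the exits of $P$ in $E_2(R)$ span $E_2(R)$, and $I(S-R)$ spans $E_1(S-R)$ in $N_S$. The latter makes $I(R)$ independent in $M_1/E_1(V-R)$, so $(R,P[R])$ is a wave of $N$. Both cases contradict looseness. Q.E.D.

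**Lemma 3.** Every network has a wave whose remainder is loose.

*Proof:* Order the waves by putting $(S,P)\le(S^*,P^*)$ if $S\subseteq S^*$ and $P^*$ contains all routes of $P$ and all stubs of $P$ that end outside $S^*$.

Given a chain, let $S$ be the union of its vertex sets. Collect all its routes and all its stubs ending outside $S$. Any finitely many of these belong to one wave of the chain. Since the matroids are finitary, they form a wave on $S$, which is an upper bound. By Zorn's lemma there is a maximal wave $(S,P)$.

Let $(S',P')$ be a wave of its remainder. Delete from $P*P'$ the stubs ending in $S'$. The result satisfies (4.1) for $S\cup S'$. Moreover, $I$ is independent over $E_1(V-S)$, and $I'\cap E_1\subseteq E_1(V-S)$ is independent over $E_1(V-S-S')$. So the result is a wave above $(S,P)$, and $S'=\emptyset$. Q.E.D.

**Lemma 4.** A network obtained from a loose network $N$ by one of the following operations has no hindrance:

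(a) deleting one arc;

(b) replacing $M_2$ by $M_2/f$ for one exit $f$;

(c) replacing $M_1$ by a finitary matroid on $E_1$ whose closure satisfies $\mathrm{cl}'_1(X)\supseteq\mathrm{cl}_1(X)$ for all $X$, and adding one coloop entrance $z$.

*Proof:* Let $(S,P)$ be a hindrance of the new network. In cases (a) and (b), $P$ is a linkage of $N_S$ of the kind excluded by Lemma 2.

In case (c), $I-z$ is independent in $M_1/E_1(V-S)$. If $z\notin I$, then $(S,P)$ is a wave of $N$ with $S\ne\emptyset$. If $z\in I$, then $I-z$ is not spanning in $N_S$, and deleting the member that starts with $z$ again contradicts Lemma 2. Q.E.D.

**Lemma 5.** Let $N$ be countable and loose, and let $z$ be a coloop entrance. Then $N$ has a full loose remainder after some partial linkage containing a route that starts with $z$.

*Proof:* The network $N_0=N-z$ is loose. Enumerate its arcs. We construct growing finite out-trees $T_n$, rooted at the location of $z$, and waves $(S_n,P_n)$ of $N_0-A(T_n)$ with full loose remainders $N_n$. Initially the tree has no arcs and the wave is empty.

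Suppose that some exit $f$ at a vertex of $T_n$ outside $S_n$ is not spanned by $O_n$. Add to $P_n$ the route from $z$ along $T_n$ to $f$. Then $N_n$ with $f$ contracted is a full remainder of $N$. It has no hindrance by Lemma 4(b), so Lemma 3 finishes the proof.

Otherwise add to $T_n$ the first arc $a$ of $N_n$ leaving $V(T_n)$. By Lemmas 4(a) and 3, $N_n-a$ has a wave with a full loose remainder. Extend $(S_n,P_n)$ by it. If there is no such arc, change nothing.

Assume that this continues forever, and put $T=\bigcup T_n$. Arcs added after stage $n$ lie outside $S_n$, so the $(S_n,P_n)$ form a chain of waves of $N_0-A(T)$. Let $(S,P)$ be its upper bound as in Lemma 3, and put $S^*=S\cup V(T)$.

An arc leaving $S^*$ with tail outside $S$ would be eligible at all late stages, and so would have been chosen. Thus every arc leaving $S^*$ leaves $S$, is not in $T$, and is on $P$. Every exit in $V(T)-S$ is spanned by some $O_n$. Deleting from $P$ the stubs ending in $V(T)$ therefore gives a wave of $N$ on $S^*\neq\emptyset$, a contradiction. Q.E.D.

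**Lemma 6.** Let $N$ be countable and loose, and let $X\subseteq E_1$ be finite. Then there is a front with a full loose remainder whose entrance set spans $X$.

*Proof:* Enumerate $E_1$. Starting with the empty front, we construct fronts $(S_n,P_n)$ with full loose remainders $N_n$. Call $e\in E_1-\mathrm{cl}_1(I_n)$ *active at $n$* if $\overline G_{P_n}$ has a path from the location of $e$ to $V-S_n$. If no entrance is active, change nothing. Otherwise take the first active $e$ and such a path $Q$ with the fewest arcs, and let $P'$ be given by Lemma 1.

Only the last vertex of $Q$ lies outside $S_n$. By (4.1), only entrance exchanges leave $S_n$ in $\overline G_{P_n}$. So after the switch all arcs still have their tails in $S_n$, and an arc leaving $S_n$ is neither removed nor on a discarded cycle. With Lemma 1(b), this shows that $(S_n,P')$ is a front.

Its remainder is full and arises from $N_n$ as in Lemma 4(c). By Lemma 3, that remainder has a wave $(S',P'')$ with a full loose remainder. This wave continues every stub ending in $S'$. We may therefore take $(S_n\cup S',P'*P'')$ as the next front.

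The sets $\mathrm{cl}_1(I_n)$ increase, so it suffices to show that
$$Z=E_1-\bigcup_n\mathrm{cl}_1(I_n)$$
is empty. Suppose that it is not. Whenever $z\in Z$ is active, an earlier entrance becomes spanned. Hence $z$ is active only finitely often. Let $R_n$ be the set of vertices reachable in $\overline G_{P_n}$ from those $z\in Z$ that are inactive at all stages $m\ge n$.

The set $R_n$ is closed and contained in $S_n$, so the path $Q$ of stage $n$ avoids it. Thus Lemma 1(c) applies. The subsequent extension by $P''$ adds only elements outside $S_n$ and preserves existing fundamental circuits. By induction,

(4.2) $R_n\subseteq R_m$ and $P_m[R_n]=P_n[R_n]$ for $m\ge n$.

Put $R=\bigcup R_n$. All of $Z$ is located in $R$. Let $P^*$ consist of those members of the traces $P_n[R_n]$ that are routes or end outside $R$. By (4.2), each of them belongs to $P_m[R_m]$ for all large $m$, so $P^*$ is a partial linkage. By (3.4), it contains every arc leaving $R$. Since $R_n\subseteq S_n$, (4.1) and (3.5) show that its exits span $E_2(R)$. Thus $(R,P^*)$ is a front.

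Let $J\subseteq I^*$ and $Y\subseteq E_1(V-R)$ be finite. As $Y\cap Z=\emptyset$, for large $n$ we have $J\subseteq I_n(R_n)$ and, by (3.5), $Y\subseteq\mathrm{cl}_1(I_n(V-R_n))$. So $J$ is independent in $M_1/Y$. Since $M_1$ is finitary, $(R,P^*)$ is a wave with $R\ne\emptyset$, a contradiction. Q.E.D.

**Theorem 1.** A countable network with finitary matroids has an independent linkage with an orthogonal set.

*Proof:* Take a wave $(S,P)$ with a loose remainder $N'$, and enumerate the entrances of $N'$ as $e_1,e_2,\dots$. Starting from the empty set, we extend a partial linkage of $N'$ in rounds, always keeping a full loose remainder.

In round $n$, fullness shows that $e_n$ is spanned by the entrances already used together with finitely many entrances of the current remainder. Apply Lemma 6 to these, so that $e_n$ becomes spanned. Then, if there are stubs, use Lemma 5 to complete the one whose entrance has the least index.

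Every stub is eventually completed. The routes obtained thus form an independent linkage $L'$ of $N'$ whose entrances are a base. In particular $L'$ continues all stubs of $P$. Since $(M_1/I)|E_1(V-S)=M_1|E_1(V-S)$, the set $S$ is orthogonal to $P*L'$. Q.E.D.

The next lemma is a matroid form of J. S. Pym's linkage theorem [18]; see [16] for matroid intersection. The proof uses T. Fleiner's fixed-point construction of matroid kernels [9].

**Lemma 7.** For independent linkages $K$ and $L$ in a network of any cardinality with finitary matroids, there is an independent linkage $J$ with $\partial_1K\subseteq\mathrm{cl}_1(\partial_1J)$ and $\partial_2L\subseteq\mathrm{cl}_2(\partial_2J)$.

*Proof:* Let $X$ be the set of arcs on both $K$ and $L$, and let $\Omega$ be the disjoint union of $K$, $L$ and $X$. With $a\in X$ associate the walk that follows the route of $K$ up to $a$ (its *$K$-part*) and the route of $L$ from $a$ on (its *$L$-part*). Both parts include $a$, which is traversed once. A route of $K$ has only a $K$-part, and a route of $L$ only an $L$-part. Every member of $\Omega$ now has an entrance and an exit, so $M_1$ and $M_2$ induce finitary matroids $\tilde M_1$ and $\tilde M_2$ on $\Omega$ by parallel copying.

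Choose a well-order $<_1$ listing $L$, then $X$, then $K$, in which arcs on the same route of $K$ appear in their order on that route. Choose $<_2$ listing $K$, then $X$, then $L$, in which arcs on the same route of $L$ appear in reverse order.

For $Y\subseteq\Omega$, let $\rho_i(Y)$ be the set of members of $Y$ spanned in $\tilde M_i$ by $<_i$-earlier members of $Y$. The map $\rho_i$ is monotone. The set $Y-\rho_i(Y)$ is independent, and by transfinite induction each member of $\rho_i(Y)$ is spanned by earlier members of $Y-\rho_i(Y)$.

By the Knaster–Tarski theorem, the monotone map $Y\mapsto\Omega-\rho_2(\Omega-\rho_1(Y))$ has a fixed point $Y_1$. Put $Y_2=\Omega-\rho_1(Y_1)$ and $J=Y_1\cap Y_2$. Then $J=Y_i-\rho_i(Y_i)$ for $i=1,2$. So $J$ is independent in both matroids, and

(4.3) each member of $\Omega-J$ is, for some $i$, spanned in $\tilde M_i$ by $<_i$-earlier members of $J$.

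For a member of $K$ this cannot happen with $i=2$, and for a member of $L$ it cannot happen with $i=1$. This gives the two inclusions.

The members of $J$ have distinct entrances and distinct exits. Hence their $K$-parts are disjoint, and so are their $L$-parts. Suppose that an arc $b$ is in the $K$-part of $\omega'\in J$ and in the $L$-part of $\omega''\in J$. Then $b\in X$ has the entrance of $\omega'$ and the exit of $\omega''$, and $b\le_1\omega'$, $b\le_2\omega''$. If $b\notin J$, then (4.3) contradicts the independence of $J$. So $b\in J$ and $b=\omega'=\omega''$. The walks of $J$ therefore form a linkage. Q.E.D.

**Theorem 2.** Let $N$ be admissible, and let $M_i'$ be a direct summand of $M_i$ $(i=1,2)$. Suppose that $K$ is an independent linkage such that $\partial_iK$ contains a base of $M'_i$ for $i=1,2$. Then some independent linkage with the same property has an orthogonal set.

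*Proof:* First let both matroids be finitary. There is an independent linkage $L$ with an orthogonal set $S$. For countable $N$ this is Theorem 1.

For free matroids we use the theorem of [2]: between two vertex sets of any digraph there are disjoint paths and a separator consisting of one vertex from each path. Applied to the digraph of consecutive elements, it gives a linkage $L$ and a set $C$ that meets every route of $N$ and consists of one element of each route of $L$. Let $S$ be the set of ends of stubs avoiding $C$. The entrances outside $S$, the arcs leaving $S$ and the exits in $S$ all belong to $C$. A route entering $S$ would contain two of them, so (2.4) holds.

We shall change $L$, keeping $S$ orthogonal, so that

(4.4) $\partial_iK\subseteq\mathrm{cl}_i(\partial_iL)$ for $i=1,2$.

Define $N^S$ on $V-S$ symmetrically to $N_S$. Its entrances carry $M_1|E_1(V-S)$, with an additional coloop at the head of each arc leaving $S$, and its exits carry $(M_2/E_2(S))|E_2(V-S)$. An independent linkage to which $S$ is orthogonal amounts to two pieces: an independent linkage of $N_S$ whose exits form a base, and one of $N^S$ whose entrances form a base.

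From $K[S]$ select members whose entrances form a base of $(\partial_1K)(S)$ in $N_S$. Apply Lemma 7 in $N_S$ to these and the first piece of $L$. The exits of the new first piece still form a base, and its entrances span $(\partial_1K)(S)$ in $M_1/E_1(V-S)$. Treat the second piece symmetrically. Joining the new pieces gives (4.4), and the finitary case follows.

In the remaining case $N$ is countable. Let $F_i$ be the ground set of the cofinitary summand of $M_i$. We construct a network $\hat N$ with finitary matroids. Replace each $x\in F_1$, located at $v$, by a new vertex $z_x$ with two parallel arcs to $v$. At $z_x$ put a coloop entrance $\hat x$ and an exit $x^*$. The exits $x^*$ carry the new summand $(M_1|F_1)^*$. Treat $F_2$ symmetrically, reversing arcs and interchanging entrances and exits. We give the argument for $F_1$; that for $F_2$ is symmetric.

Extend $\partial_1K\cap F_1$ to a base $B$ of $F_1$. Lift $K$ to $\hat N$, and add the routes $(\hat x,x^*)$ for $x\in F_1-B$ and their counterparts for $F_2$. For the resulting linkage $\hat K$, take $\hat L$ satisfying (4.4), with an orthogonal set $\hat S$.

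The exit $x^*$ can be used only by the route $(\hat x,x^*)$. So $D=\{x:(\hat x,x^*)\in\hat L\}$ is a base of $(M_1|F_1)^*$. Removing these routes and their counterparts leaves a linkage $L$ of $N$. It is independent, because $\partial_1L\cap F_1$ is contained in the base $F_1-D$.

If $x\in F_1$ belongs to $M_1'$, then $\hat x$ is used by $\hat K$, and hence by $\hat L$. On these elements $\partial_1L$ therefore agrees with the base $F_1-D$. Together with (4.4) for the finitary summand, this shows that $\partial_1L$ contains a base of $M'_1$.

Put $S=\hat S\cap V$ and $U=\{x\in F_1:z_x\notin\hat S\}$. Only the cofinitary part of (2.4) needs checking. The two arcs from $z_x$ cannot both be used, so $F_1(V-S)\subseteq U$. For $x\in U$ the coloop $\hat x$ is used, and no used arc enters $\hat S$. Hence $U-D\subseteq(\partial_1L)(V-S)$. By orthogonality, $D-U$ is a base of $F_1-U$ in $(M_1|F_1)^*$. Thus $D\cap U$ is a base of $(M_1|U)^*$, and $U-D$ spans $U$ in $M_1$. Q.E.D.

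## 5. Construction of an Optimal Independent Linkage

We begin with an admissible network in which $w$ and $\lambda$ are integers. We raise the reward by one unit at a time, with one application of Theorem 2 at each step. The use of an infinite unweighted theorem within a primal-dual method follows [3], and the matroids in step 1° are those familiar from weight splitting [10].

**Procedure for integer weights**

0° Set $\mu\leftarrow0$, $L\leftarrow\emptyset$ and $p\leftarrow0$.

1° If $\mu=\lambda$, stop. Otherwise form a network $N^p$ on $V$ with the matroids
$$M_1^p=\bigoplus_{j=0}^{\mu}\bigl(M_1/E_1(\{p>j\})\bigr)\big|E_1(\{p=j\}),$$
$$M_2^p=\bigoplus_{j=0}^{\mu}\bigl(M_2/E_2(\{p<j\})\bigr)\big|E_2(\{p=j\}).$$
Keep the arcs with $\Delta p=w$ and delete those with $\Delta p<w$. *Split* each arc with $\Delta p>w$, replacing it by a coloop exit at its tail and a coloop entrance at its head.

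2° Choose an independent linkage $K^*$ of $N^p$ with an orthogonal set $S$, such that $K^*$ uses all the new coloops, a base of each summand of $M_1^p$ with $j\ge1$, and a base of each summand of $M_2^p$ with $j\le\mu-1$.

3° Join the routes of $K^*$ along the split arcs, and call the result $L$. Increase $p$ by $1$ on $V-S$, increase $\mu$ by $1$, and go to 1°.

**Theorem 3.** For an admissible network with nonnegative integer weights and integer reward $\lambda$, the procedure can be carried out. It ends with an independent linkage and an integer-valued $\lambda$-potential for it.

*Proof:* We show that $p$ is a $\mu$-potential for $L$ at every visit to 1°. This is clear for $\mu=0$. Assume it for $\mu$.

The network $N^p$ is admissible. By (2.1), $L$ uses every split arc and no deleted arc. By (2.2) and (2.3), cutting $L$ at the split arcs gives an independent linkage of $N^p$ that uses the coloops and bases required in 2°. So Theorem 2 supplies $K^*$ and $S$.

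The function $p$ does not decrease along a kept arc, and it increases by at least $1$ along a split arc. A chain of routes joined in 3° therefore contains at most $\mu$ split arcs, and is neither cyclic nor infinite. All new coloops are used, so each maximal chain is a route of $N$. The resulting linkage $L'$ is independent, since a set independent in $M_i^p$ is independent in $M_i$.

Let $p'$ be the new function. Since $|\Delta p'-\Delta p|\le1$, integrality gives (2.1) for the split and the deleted arcs. For the kept arcs, (2.1) follows from (2.4). For $1\le j\le\mu+1$ we have
$$\{p'\ge j\}=\{p\ge j\}\cup(\{p=j-1\}-S).$$
By 2°, the entrances of $L'$ in the first set span all entrances there. By orthogonality in $N^p$, its entrances in the second set span all entrances there after $E_1(\{p\ge j\})$ is contracted. This proves (2.2). In the same way, (2.3) follows from
$$\{p'\le j\}=\{p\le j-1\}\cup(\{p=j\}\cap S),\qquad 0\le j\le\mu.$$
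Q.E.D.

We now come to the main result. The graph in the last part of its proof is a star of paths, a shape also used for an example in [3].

**Theorem 4.** Let $\lambda>0$ and $0\in W\subseteq[0,\infty)$. The following are equivalent.

(a) $\Gamma(W,\lambda)$ is finite.

(b) Every admissible network with weights in $W$ has an independent linkage that has a $\lambda$-potential and whose routes repeat no vertex.

(c) Every admissible network with weights in $W$ has a $\lambda$-optimal independent linkage.

(d) Statement (c) holds for countable trees directed from one colour class $E_1$ to the other colour class $E_2$, with free matroids.

*Proof:* Write $\Gamma=\Gamma(W,\lambda)$.

(a)⇒(b). Arcs of weight greater than $\lambda$ satisfy (2.1) when unused, so we may delete them. All remaining weights lie in $\Gamma$.

Choose a basis of the rational span of $\Gamma$ and replace its members by nearby rationals. This defines a $\mathbb Q$-linear map $\psi$ into $\mathbb Q$ that preserves the signs of the finitely many numbers $x+y-z$ with $x,y,z\in\Gamma$. After scaling, $\psi(\Gamma)\subseteq\mathbb Z$. In particular, $\psi$ is strictly increasing on $\Gamma$.

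Theorem 3, with weights $\psi\circ w$ and reward $\psi(\lambda)$, gives $L$ and an integer-valued potential $q$. Define

(5.1) $p(v)=\max\{x\in\Gamma:\psi(x)\le q(v)\}$.

For $x\in\Gamma$ with $x>0$, we have $\{p\ge x\}=\{q\ge\psi(x)\}$ and $\{p<x\}=\{q\le\psi(x)-1\}$. So $p$ inherits (2.2) and (2.3).

Consider an arc from $u$ to $v$ of weight $d$. If it is on $L$, then
$$\psi(p(u)+d)\le q(u)+\psi(d)\le q(v)\le\psi(\lambda).$$
Hence $p(u)+d\le\lambda$. By (2.5), $p(u)+d\in\Gamma$, and (5.1) gives $p(u)+d\le p(v)$.

If it is not on $L$, then $\psi(p(v)-d)\le q(v)-\psi(d)\le q(u)$. Either $p(v)-d<0$ or $p(v)-d\in\Gamma$, and in both cases $p(v)-d\le p(u)$. Thus (2.1) holds.

Along a closed subwalk of a route, $\Delta p\ge w\ge0$ and $\Delta p$ sums to zero. So $\Delta p=w=0$ there, and such subwalks can be removed without violating (2.1).

(b)⇒(c). Let $p$ be a $\lambda$-potential for $L$. The profit of a route from $u$ to $v$ equals
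$$p(u)+(\lambda-p(v))+\sum_a(\Delta p(a)-w(a)),$$
where the sum is over its arcs. Let $L'$ be an independent linkage with $L\triangle L'$ finite. Sum this expression over $L'-L$ and subtract its sum over $L-L'$. By (2.1), the arcs contribute at most zero. The entrances contribute
$$\int_0^\lambda\bigl(|I'_\theta-I_\theta|-|I_\theta-I'_\theta|\bigr)\,d\theta,$$
where $I_\theta$ and $I'_\theta$ are the entrance sets of $L$ and $L'$ in $\{p\ge\theta\}$. The integrand is nonpositive, because $I_\theta$ is a base of $E_1(\{p\ge\theta\})$. The exits are handled by (2.3) in the same way.

(c)⇒(d) is immediate.

(d)⇒(a). We first show that every $y\in\Gamma$ begins a sequence

(5.2) $y=y_0,y_1,\dots,y_k=0$ in $[0,\lambda]$ with $\lambda-y_{i-1}-y_i\in W$ for $1\le i\le k$.

The set of numbers that begin such a sequence contains $0$. It is closed under each reflection $y\mapsto\lambda-d-y$ $(d\in W)$, as long as the image is nonnegative. Taking $d=0$ shows that it contains $\lambda$. Composing the reflections for $0$ and $d$ in either order gives the steps in (2.5). So it contains $\Gamma$.

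Suppose that $\Gamma$ is infinite. By its symmetry, it contains a strictly increasing sequence $0<y^{(1)}<y^{(2)}<\cdots$. For each $n$, take a sequence (5.2) beginning with $y^{(n)}$ and a path $v_0v_1\cdots v_k$. Give the edge $v_{i-1}v_i$ the weight $\lambda-y_{i-1}-y_i$, so that its profit is $y_{i-1}+y_i$. Put $\sigma_n=y_1+\dots+y_k$. Identify the vertices $v_0$ of all these paths, and direct the resulting tree as in (d). Its linkages are its matchings.

The profit of a matching on the $n$-th path is the sum of the numbers $y_i$ at the vertices it covers there. This is at most $\sigma_n+y^{(n)}$, and at most $\sigma_n$ if the first edge is unused. Since $y_k=0$, both bounds are attained by taking alternate edges.

Given any matching, let $n$ be the path in which it covers $v_0$, or $n=1$ if there is none. Its profit on paths $n$ and $n+1$ is at most $\sigma_n+\sigma_{n+1}+y^{(n)}$. Changing it on these two paths yields $\sigma_n+\sigma_{n+1}+y^{(n+1)}$. Hence no matching is $\lambda$-optimal. Q.E.D.

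Condition (a) depends only on $W\cap[0,\lambda]$, and it fails if this set is infinite. It remains to evaluate it for finite $W$. Put $D_0=W-\{0\}$, and define

(5.3) $m_n=\min D_n,\qquad D_{n+1}=\{m_n\}\cup\{d-m_n: d\in D_n,\ d>m_n\},$

(5.4) $\lambda^*(W)=\sum_{n\ge0}m_n.$

For $W=\{0\}$ put $\lambda^*(W)=\infty$. The reduction (5.3) is known from the extensions of the Fine–Wilf theorem to several periods [6, 19].

**Theorem 5.** Let $W$ be a finite set of nonnegative reals containing $0$, and let $\lambda>0$. The conditions of Theorem 4 hold if and only if $\lambda<\lambda^*(W)$. If $\alpha,\beta>0$ and $\alpha/\beta$ is irrational, then $\lambda^*(\{0,\alpha,\beta\})=\alpha+\beta$. Moreover, $\lambda^*(W)=\infty$ if and only if all ratios of nonzero members of $W$ are rational.

*Proof:* The case $W=\{0\}$ is clear. Otherwise put $\lambda_n=\lambda-m_0-\dots-m_{n-1}$. Let $H_n$ be the graph on $[0,\lambda_n]$ joining points whose distance belongs to $D_n$, and let $\Gamma_n$ be the component of $0$. Then $\Gamma(W,\lambda)=\Gamma_0\cup(\lambda-\Gamma_0)$. We claim that, if $\lambda_n\ge m_n$,

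(5.5) $\Gamma_{n+1}\subseteq\Gamma_n\subseteq\Gamma_{n+1}\cup(\Gamma_{n+1}+m_n)$.

An edge of $H_{n+1}$ of length $m_n$ is an edge of $H_n$. An edge from $x$ to $x+d-m_n$ is replaced in $H_n$ by the path through $x+d$. This gives the first inclusion.

For the second, put $\pi(z)=z$ if $z\le\lambda_{n+1}$, and $\pi(z)=z-m_n$ otherwise. For an edge $\{z-d,z\}$ of $H_n$, the points $z-d$ and $z-m_n$ lie in $[0,\lambda_{n+1}]$ and are equal or adjacent in $H_{n+1}$. So are $z-m_n$ and $\pi(z)$. Hence $\pi(\Gamma_n)\subseteq\Gamma_{n+1}$, which proves (5.5).

If $\lambda<\lambda^*(W)$, there is a first $n$ with $\lambda_n<m_n$. Then $\Gamma_n=\{0\}$, and $\Gamma_0$ is finite by (5.5). If $\lambda\ge\lambda^*(W)$, then $\lambda_n\ge m_n$ and $m_n\in\Gamma_n\subseteq\Gamma_0$ for all $n$. The $m_n$ are positive and tend to zero, so $\Gamma_0$ is infinite.

For $D_0=\{\alpha,\beta\}$ with irrational ratio, each $D_n$ has two members, and their sum decreases by $m_n$ at step $n$. Hence $m_n\to0$. The larger member never increases, and it equals the previous minimum whenever the minimum decreases. So it also tends to zero, and $\sum m_n=\alpha+\beta$.

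Since $\Gamma(W,\lambda)$ grows with $W$, every $W$ containing such a pair has a finite threshold. If all ratios are rational, then $W\subseteq\delta\mathbb Z$ for some $\delta>0$, and $m_n\ge\delta$ for all $n$. Q.E.D.

**Remark 1.** By (2.2) and (2.3), a $\lambda$-potential does not increase along an exchange. It equals $0$ at unspanned entrances and $\lambda$ at unspanned exits. Extend it to the auxiliary graph of [11] by $p(s)=0$ and $p(t)=\lambda$. The length of each arc is then at least the increase of $p$ along it. So, for the linkage in Theorem 4(b), that graph has no negative cycle and no path from $s$ to $t$ shorter than $\lambda$.

**Remark 2.** Consider two matroids on one countable set, each the direct sum of a finitary and a cofinitary matroid, with element values in a finite set $C$ of positive reals. Put $\lambda=\max C$, and represent an element of value $c$ by a separate arc of weight $\lambda-c$. Matchings in a tree are the common independent sets of two partition matroids. Theorems 4 and 5 therefore show that a common independent set admitting no finite improvement exists in all such instances if and only if
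$$\lambda<\lambda^*(\{\lambda-c:c\in C\}).$$
The same criterion holds for matchings in bipartite graphs of any cardinality.

Any two values satisfy the criterion. Three values $c_1<c_2<c_3$ satisfy it exactly when $(c_3-c_2)/(c_3-c_1)$ is rational or $c_1+c_2<c_3$. For example, $\{1,\sqrt2,3\}$ guarantees an optimum and $\{1,\sqrt2,2\}$ does not.

**Remark 3.** The threshold can be smaller than that of every pair of weights. Let $\tau$ be the real root of $\tau^3=\tau^2+\tau+1$, and take $D_0=\{1,\,1+1/\tau,\,\tau\}$. Then $D_1=D_0/\tau$, so $\lambda^*=\tau/(\tau-1)\approx2.19$. Any two of these weights have sum greater than $2.5$.

**Remark 4.** A finite reward is needed even for integer weights (compare [3, Section 4]). Take entrances $u_0,u_1,\dots$, exits $v_1,v_2,\dots$ and free matroids. For $j\ge1$, let $(u_0,v_j)$ have weight $0$ and $(u_j,v_j)$ weight $j$. A linkage that cannot be enlarged uses every $v_j$. Assigning $u_0$ to a sufficiently late $v_j$, and restoring the arc $(u_i,v_i)$ if $u_0$ was assigned to $v_i$, replaces at most two routes by equally many of smaller total weight.

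**Remark 5.** Since $0\in W$, splitting each vertex by an arc of weight $0$ carries the equivalence of (a) and (c) over to vertex-disjoint linkages. Our proof does not cover uncountable networks with matroids that are not free. Nor does it cover arbitrary countable matroids, for which the preprint [17] gives a counterexample to the unweighted intersection property.
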